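\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{notation}{Notation}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Sparse Dimensionality Reduction Beyond Euclidean Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sparse Johnson-Lindenstrauss matrix maps $n$ points of $\R^d$ to
$m=O(\eps^{-2}\lg n)$ dimensions, preserves their distances up to $1\pm\eps$,
and has $s=O(\eps^{-1}\lg n)$ non-zeros per column. H{\o}gsgaard, Kamma, Larsen,
Nelson and Schwiegelshohn (ICML'24) proved that the factor $\lg n$ in $s$ is
needed even when $d$ is far smaller than $n$.

We ask how $s$ depends on the norm in which the embedded points are measured.
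We show that the usual matrix preserves all Euclidean distances with only
$s=O(\eps^{-1}\sqrt{\lg n\lg d})$, at the same $m$, if one averages the lengths
of its blocks instead of their squares. For fixed $\eps$, no unconditional norm
improves on this by more than a factor $O(\lg\lg n)$.

More generally, the best exponent of $\lg n$ over $p$-convex target norms is
$p/2$, for every $1\le p\le2$. For the norms $\ell_p(\ell_2)$ with $1<p<2$, we
determine the optimal sparsity up to a constant factor in a wide range of $n$,
$d$ and $\eps$. We also obtain faster linear embeddings of sparse inputs into
$\ell_1$ and $\ell_p$.
\end{abstract}

\section{Introduction}
The Johnson-Lindenstrauss (JL) lemma~\cite{JL84} replaces $n$ points in $\R^d$
by points in $m=O(\eps^{-2}\lg n)$ dimensions with nearly the same Euclidean
distances. The map is linear. Call its matrix \emph{$s$-sparse} if no column has
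more than $s$ non-zeros. Such a matrix embeds a vector $x$ with $\|x\|_0$
non-zeros using $O(s\|x\|_0)$ operations, and it handles a change to one
coordinate of $x$ using $O(s)$ operations.

Kane and Nelson~\cite{KN14} achieved $s=O(\eps^{-1}\lg n)$ by stacking $s$
independent CountSketch matrices~\cite{CCF04}. Concretely, let $m=sB$ and let
$C_1,\dots,C_s$ be $B\times d$ matrices whose columns are independent and uniform
in $\{\pm e_1,\dots,\pm e_B\}$. Their embedding is
\begin{equation}\label{eq:kn}
Ax=s^{-1/2}(C_1x,\dots,C_sx).
\end{equation}
Nelson and Nguyen~\cite{NN13} showed that for this $m$, every matrix needs
$s=\Omega(\eps^{-1}\lg n/\lg(1/\eps))$ when $d=n$.

H{\o}gsgaard, Kamma, Larsen, Nelson and Schwiegelshohn~\cite{HKL24} studied the
case $d\ll n$, which arises when many documents are written over one dictionary.
They improved the upper bound to
$O(\eps^{-1}(\lg n/\lg(1/\eps)+\lg^{2/3}n\lg^{1/3}d))$. They also extended the
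lower bound to all $d$ with $m\le(\eps d/\lg n)^{1-o(1)}$. So for fixed $\eps$
the sparsity is $\Theta(\lg n)$ throughout this range, and a small $d$ gives no
asymptotic gain.

\paragraph{Choosing the Target Norm.}
These bounds assume that the embedded points are compared in the Euclidean norm.
Many uses of the embedding do not require this. To estimate distances, any norm
that is easy to evaluate will do, and for nearest neighbor search Ailon and
Chazelle~\cite{AC09} use an embedding into $\ell_1$. We therefore ask:
\begin{quote}
\emph{How sparse can a linear embedding of $n$ Euclidean points be, if we may
choose the norm on the target space?}
\end{quote}
Write $\|\cdot\|$ for the Euclidean norm. For a norm $N$ on $\R^m$, we call $A$
an \emph{$\eps$-embedding of $X$ into $N$} if
\[
\forall x,y\in X:\quad N(Ax-Ay)\in(1\pm\eps)\|x-y\|.
\]

Sparsity refers to a coordinate system, so we consider norms that respect it. A
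norm is \emph{unconditional} if $N(y)$ depends only on $|y_1|,\dots,|y_m|$. It is
then non-decreasing in each $|y_i|$. An unconditional norm is \emph{$p$-convex}
(with constant one, see~\cite{LT79}) if
$u\mapsto N(u_1^{1/p},\dots,u_m^{1/p})^p$ is convex on non-negative vectors $u$.
Every unconditional norm is $1$-convex, and the Euclidean norm is $2$-convex.

Our main examples are the \emph{mixed norms} $\ell_p(\ell_2)$ with $1\le p\le2$.
Given a partition of the coordinates into $M$ blocks, let $y_b$ be the
restriction of $y$ to block $b$ and put
\[
\|y\|_{p,2}=M^{1/2-1/p}\Big(\sum_b\|y_b\|^p\Big)^{1/p}.
\]
This norm is $p$-convex, and it is Euclidean for $p=2$. For the
matrix~\eqref{eq:kn} and its $s$ blocks we have
$\|Ax\|_{p,2}^p=\frac1s\sum_b\|C_bx\|^p$. In particular, $\|Ax\|_{1,2}$ is the
average length of the $s$ sketches.

As we will see, the choice of norm matters little when $d$ is polynomial in $n$.
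In the regime $d\ll n$ of~\cite{HKL24}, it changes the exponent of $\lg n$.

\subsection{Main Results}
We begin with the upper bound. It uses the matrix of Kane and Nelson unchanged,
but with fewer and larger blocks.

\begin{theorem}\label{thm:upper}
Let $1\le p\le2$, $0<\eps<1$, $n\ge2$ and $\eps^{-2}\lg n\le d\le n$. There are
$m=\Theta(\eps^{-2}\lg n)$ and
\[
s=O\left(\frac1\eps\cdot
\frac{\lg^{p/2}n\cdot\lg^{1-p/2}(2d/\lg n)}{1+(p-1)(2-p)\lg(\lg n/\lg d)}\right)
\]
such that for every set $X\subset\R^d$ of $n$ points, the matrix~\eqref{eq:kn} is
an $\eps$-embedding of $X$ into $\|\cdot\|_{p,2}$ with probability at least
$1-1/d$. The implied constants are absolute.
\end{theorem}

For $p=1$ this gives $s=O(\eps^{-1}\sqrt{\lg n\lg d})$. For fixed $\eps$, it is
below the Euclidean lower bound of~\cite{HKL24} as soon as $d=n^{o(1)}$. One may
also estimate $\|x\|$ by the median of the $\|C_bx\|$, which is not a norm. The
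standard analysis of that estimator uses $s=O(\lg n)$~\cite{TZ12}, and our bound
is smaller when $\lg n\gg\eps^{-2}\lg d$.

Our lower bounds allow arbitrary real entries, and both the matrix and the norm
may depend on the point set.

\begin{theorem}\label{thm:lower}
Let $1\le p\le2$, $0<\eps\le1/4$, $n\ge2$, $m\ge\eps^{-2}\lg n$ and
$m^7\le d\le n^{1/4}$. There is a set $X\subset\R^d$ of at most $n$ points such
that every $s$-sparse $\eps$-embedding of $X$ into a norm $N$ on $\R^m$ satisfies
the following.
\begin{enumerate}
\item[(a)] If $N$ is unconditional and $p$-convex, then
$s=\Omega\big(\lg^{p/2}n\,\lg^{1-p/2}d/\lg m\big)$.
\item[(b)] If $N=\|\cdot\|_{p,2}$ for some partition into blocks, then
$s=\Omega\big(\eps^{-1}\lg^{p/2}n\,\lg^{1-p/2}d/\lg m\big)$.
\end{enumerate}
\end{theorem}

Take $m$ as in Theorem~\ref{thm:upper}, and suppose that $\eps\le1/4$, $d\ge m^7$
and $\lg n\ge\eps^{-1}\lg^2d$. Then $\lg(\lg n/\lg d)=\Theta(\lg m)$. So for each
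fixed $1<p<2$, the optimal sparsity for $\ell_p(\ell_2)$ is
\[
s=\Theta\left(\frac{\lg^{p/2}n\,\lg^{1-p/2}d}{\eps\lg m}\right).
\]
For fixed $\eps$, this is also the optimum over all $p$-convex unconditional
norms.

A different argument shows that the square root is needed even to reduce the
dimension by a constant factor.

\begin{theorem}\label{thm:smalld}
Let $m\ge\lg n\ge1$ and $d\ge100m$. There is a set $X\subset\R^d$ of at most $n$
points such that every $s$-sparse $\frac12$-embedding of $X$ into an
unconditional norm on $\R^m$ has
$s=\Omega\big(\sqrt{\lg n/\lg(2m/\lg n)}\big)$.
\end{theorem}

For fixed $\eps\le1/4$ and $m$ as in Theorem~\ref{thm:upper}, the three theorems
answer our question for all $100m\le d\le n$. The optimal sparsity over
unconditional norms is $\sqrt{\lg n\lg d}$ up to a factor $O(\lg\lg n)$, and it
is $\Theta(\sqrt{\lg n})$ when $d=O(\lg n)$. (For $d>n^{1/4}$, apply
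Theorem~\ref{thm:lower} to $\lfloor n^{1/4}\rfloor$ of the coordinates.) We do
not close the remaining gap at $p=1$. We also leave open whether the factor
$\eps^{-1}$ is needed for every unconditional norm, and what other norms can
achieve.

\paragraph{Embeddings into $\ell_p$.}
Some algorithms need a standard target such as $\ell_1$. One can reach it by a
sparse JL matrix followed by a dense map, but this inherits the Euclidean cost
per non-zero. The $\ell_1$ embedding of~\cite{AC09} starts with a Hadamard
transform, and so does not benefit from sparse inputs. We show that the cost per
non-zero from Theorem~\ref{thm:upper} carries over to $\ell_p$.

\begin{theorem}\label{thm:lp}
Fix $1\le p<2$, and let $\eps,n,d$ be as in Theorem~\ref{thm:upper}. There are
$m$ and $s$ obeying the bounds of that theorem, with constants depending on $p$,
and a random linear map $F:\R^d\to\R^m$ with the following properties. The vector
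$Fx$ can be computed with $O(s\|x\|_0+m^{3/2})$ arithmetic operations. For every
set $X$ of $n$ points, $F$ is an $\eps$-embedding of $X$ into $\ell_p^m$ with
probability at least $1-2/d$.
\end{theorem}

\paragraph{Other Related Work.}
Indyk~\cite{Ind07} used $\ell_1(\ell_2)$ as an intermediate space in explicit
embeddings of all of $\ell_2^d$ into $\ell_1$. Those embeddings increase the
dimension. Allen-Zhu, Gelashvili and Razenshteyn~\cite{AGR15} studied matrices
with $\|Ax\|_p\approx\|x\|_p$ on $k$-sparse vectors, and found the column
sparsity $\tilde\Theta(k^{p-1})$. There the source norm changes with $p$, whereas
ours stays Euclidean. Recently, Beretta et al.~\cite{BBG26} found a square-root
saving for the matrix~\eqref{eq:kn} in another problem. With $O(r)$ rows and
$s=O(\sqrt{\lg r})$, it contracts a fixed $r$-dimensional subspace by at most a
constant factor. Their guarantee is one-sided and concerns subspaces. Ours is
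two-sided and concerns arbitrary finite sets.

\section{Technical Overview}
We first explain where the exponent $p/2$ comes from, and then describe the
proofs.

A set of $n$ points can contain all sums of $k\approx\lg n/\lg d$ standard unit
vectors. This is the hard instance of~\cite{HKL24}. Among the $d$ columns
of~\eqref{eq:kn}, some $k$ agree on $r\approx\lg d/\lg m$ blocks. If $x$ is the
normalized indicator of these columns, then $\|C_bx\|=\sqrt k$ in each of those
blocks. They contribute $rk^{p/2}/s$ to $\|Ax\|_{p,2}^p$, which suggests
$s\approx\eps^{-1}rk^{p/2}$. For $p=2$ the two occurrences of $\lg d$ cancel,
which is why a small $d$ does not help in the Euclidean case. For $p<2$ they do
not cancel.

\paragraph{Upper Bound.}
H{\o}gsgaard et al.\ split a vector into a head, consisting of its largest
entries, and a tail. Their key observation, which we also use, is that there are
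few possible heads. They then expand $\|Ax\|^2$ into a head term, a tail term and
a cross term. This expansion is not available for $p<2$.

Instead, we insert the entries of a unit vector one at a time, largest first. For
each block, we track the squared length of its current sketch plus the squared
length of the part not yet inserted. This quantity is a martingale that starts at
$1$ and ends at $\|C_bx\|^2$. Before step $t$ it is at most $t$, and the entry
inserted has magnitude at most $t^{-1/2}$. Its $(p/2)$-th power therefore moves
by $O(t^{p/2-1})$. Early steps can be large, but the first $t$ steps depend on
only $t$ entries, so we need a union bound over just $d^{O(t)}$ possibilities.
After step $k$, the moves are small enough for a union bound over all the points.
For $1<p<2$ we gain a further logarithmic factor, because large moves occur only
in blocks that are already long, and such blocks carry little of the variance.

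\paragraph{Lower Bounds.}
As in~\cite{NN13,HKL24}, we find many columns that nearly agree on $r$ important
rows. Part (a) of Theorem~\ref{thm:lower} follows by adding $k$ of them, with
$p$-convexity supplying the important rows. To gain the factor $\eps^{-1}$, the
Euclidean proofs delete these rows and observe that many vectors cannot have very
negative pairwise inner products. We replace the inner product by the positive
semidefinite kernel $N(u+v)^p-N(u-v)^p$. For Theorem~\ref{thm:smalld} there are
too few columns for this approach. There we build a test vector from the rows
that meet a single column.

\paragraph{Embeddings into $\ell_p$.}
We rotate each block randomly, so that its $\ell_p$ norm is proportional to its
length on average. A few very long blocks could spoil the concentration. We bound
their total contribution by applying our upper bound to both $x$ and $x/\sqrt2$.

\section{Sparsity Upper Bound}\label{sec:upper}
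We derive Theorem~\ref{thm:upper} from a statement about vectors in the unit
ball, which is used again in Section~\ref{sec:lp}. Put
\[
q=p/2,\qquad \kappa=\min\{q-\tfrac12,\,1-q\},\qquad
g(t)=1+\kappa\ln t,\qquad H(t)=t\ln\frac{ed}{\eps t}.
\]
For $1\le t\le d$, the function $H(t)$ is increasing, the ratio $H(t)/t$ is
decreasing and at least $1$, and $g(t)\le t^\kappa$. For $\|x\|\le1$ define
\[
\Psi(x)=\Big(\frac1s\sum_{b=1}^s\big(\|C_bx\|^2+1-\|x\|^2\big)^q\Big)^{1/p}.
\]
Then $\|Ax\|_{p,2}\le\Psi(x)$, with equality for unit vectors.

\begin{lemma}\label{lem:main}
There is an absolute constant $c_0\ge1$ such that the following holds. Let
$0<\eps\le1/4$, let $1\le k\le d$ be an integer, and set
\[
s=\left\lceil\frac{c_0\,k^{q-1}H(k)}{\eps\,g(k)}\right\rceil,\qquad
B=\left\lceil\frac{c_0\,k^{1-q}g(k)}{\eps}\right\rceil.
\]
Let $V$ be a set of at most $e^{H(k)}$ vectors in the unit ball of $\R^d$. With
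probability at least $1-1/d$, every $x\in V$ has $|\Psi(x)-1|\le4\eps$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Use Lemma~\ref{lem:main} with $\eps/4$ in place of $\eps$, also in the definition
of $H$. Let $V$ consist of the normalized differences of points in $X$, and let
$k$ be the least positive integer with $H(k)\ge2\ln n$. We have $k\le d$, since
$H(d)\ge2d$. If $k\ge2$, then $H(k)\le2H(k-1)<4\ln n$. If $k=1$, then
$H(k)=O(\ln n)$ because $\eps^{-2}\le d\le n$. Both quantities inside the
ceilings are at least $1$, so $m=sB=\Theta(\eps^{-2}\lg n)$.

Let $\Lambda=H(k)/k=\ln(4ed/(\eps k))$. Since $k\ge2\ln n/\Lambda$, we have
$\Lambda\le\ln(2ed/(\eps\ln n))+\ln\Lambda$. Using $\ln\Lambda\le\Lambda/2$ and
$\eps^{-2}\le d/\lg n$, we get $\Lambda=O(\lg(2d/\lg n))$. In particular,
$k=\Omega(\lg n/\lg d)$. As $\kappa\ge(p-1)(2-p)/2$, it follows that
\[
g(k)=\Omega\big(1+(p-1)(2-p)\lg(\lg n/\lg d)\big).
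\]
The bound on $s$ now follows from $k^{q-1}H(k)=H(k)^q\Lambda^{1-q}$.
\end{proof}

It remains to prove Lemma~\ref{lem:main}. We first pass to a grid. Let $G$ be the
set of vectors in the unit ball whose entries are integer multiples of
$\eps^2/\sqrt d$.

\begin{claim}\label{cl:grid}
Let $V'\subseteq G$ with $|V'|\le e^{2H(k)}$. With probability at least $1-1/d$,
every $x\in V'$ has $|\Psi(x)-1|\le\eps$.
\end{claim}

\begin{proof}[Proof of Lemma~\ref{lem:main}, given Claim~\ref{cl:grid}]
For $x\in V$ put $x_0=x$. For $l=0,\dots,d-1$, obtain $y_l\in G$ by rounding the
entries of $x_l$ towards zero, and put $x_{l+1}=(x_l-y_l)/\eps^2$. All these
vectors lie in the unit ball, and
\[
x-y_0=\sum_{l=1}^{d-1}\eps^{2l}y_l+\eps^{2d}x_d.
\]
Let $V'$ contain all the $y_l$, for all $x\in V$. Then
$|V'|\le d\,e^{H(k)}\le e^{2H(k)}$. Assume the conclusion of
Claim~\ref{cl:grid}, so that $\|Ay_l\|_{p,2}\le2$ for all $l$. Each column of $A$
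has mixed norm $1$, and hence $\|Ax_d\|_{p,2}\le\|x_d\|_1\le\sqrt d$. Therefore
\[
\|A(x-y_0)\|_{p,2}\le\frac{2\eps^2}{1-\eps^2}+\eps^{2d}\sqrt d\le4\eps^2\le\eps.
\]
Now $\Psi(x)$ is the mixed norm of the vector with blocks
$s^{-1/2}(C_bx,\sqrt{1-\|x\|^2})$. By the triangle inequality,
\[
|\Psi(x)-\Psi(y_0)|\le\|A(x-y_0)\|_{p,2}
+\Big|\sqrt{1-\|x\|^2}-\sqrt{1-\|y_0\|^2}\Big|
\le\eps+\sqrt{2\|x-y_0\|}\le3\eps.\qedhere
\]
\end{proof}

To prove Claim~\ref{cl:grid}, we set up the insertion process.

\begin{notation}
Fix $x$ with $\|x\|\le1$. List its non-zero entries $z_1,z_2,\dots$ by decreasing
magnitude, breaking ties by index. Let $x_{head(t)}$ keep the first $t$ of them
and be zero elsewhere. Define
\[
R_t=1-\|x_{head(t)}\|^2,\qquad Z_{b,t}=\|C_bx_{head(t)}\|^2+R_t,\qquad
\Phi_t=\frac1s\sum_bZ_{b,t}^q,
\]
and $\Delta_{b,t}=Z_{b,t}^q-Z_{b,t-1}^q$. In step $(t,b)$ we reveal the column of
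$C_b$ that multiplies $z_t$. The steps are taken in lexicographic order, and
$\E_{b,t}$ denotes expectation conditioned on all earlier steps.
\end{notation}

We have $\Phi_0=1$, and the final value of $\Phi_t$ is $\Psi(x)^p$. The ordering,
together with $\|C_bx_{head(t-1)}\|\le\|x_{head(t-1)}\|_1\le\sqrt{t-1}$, gives
\begin{equation}\label{eq:det}
|z_t|\le t^{-1/2},\qquad 0<z_t^2\le R_{t-1}\le Z_{b,t-1}\le t.
\end{equation}

We need two elementary facts and a variant of Freedman's
inequality~\cite{Fre75}. Their proofs are in the appendix.

\begin{observation}\label{obs:elem}
(i) If $|u|\le1$, then $|(1+u)^q-1|\le|u|$ and $qu-u^2/2\le(1+u)^q-1\le qu$.
(ii) For each integer $1\le t\le d$, at most $e^{3H(t)}$ vectors of $G$ have $t$
or fewer non-zeros.
\end{observation}

\begin{lemma}\label{lem:mart}
Let $(\xi_i)$ be a finite martingale difference sequence. Let $\beta_i$ and $v_i$
be determined before step $i$, with $|\xi_i|\le\beta_i$ and with the conditional
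variance of $\xi_i$ at most $v_i$. For fixed $\theta,\lambda>0$, with probability
at least $1-2e^{-\lambda}$, every $i$ satisfies
\[
\Big|\sum_{l\le i}\xi_l\Big|\le\frac\lambda\theta
+\theta\sum_{l\le i}e^{\theta\beta_l}v_l.
\]
\end{lemma}

The next claim describes one step of the process.

\begin{claim}\label{cl:step}
Write $z=z_t$, $Z=Z_{b,t-1}$ and $\Delta=\Delta_{b,t}$. Then
\[
|\Delta|\le2|z|Z^{q-1/2},\qquad
\E_{b,t}\Delta^2\le\frac{4z^2Z^{2q-1}}B,\qquad
|\E_{b,t}\Delta|\le\frac4B\big(\sqrt{R_{t-1}}-\sqrt{R_t}\big).
\]
\end{claim}

\begin{proof}
Let $W=C_bx_{head(t-1)}$ and let $\sigma e_i$ be the revealed column. Then
$D:=Z_{b,t}-Z=2z\sigma W_i$. Hence $\E_{b,t}D=0$,
$\E_{b,t}D^2\le4z^2Z/B$ and $|D|\le2|z|\sqrt Z$. Moreover
$|D|\le z^2+\|W\|^2\le Z$. So Observation~\ref{obs:elem}(i) applies to $u=D/Z$,
and $\Delta=Z^q((1+u)^q-1)$. It gives $|\Delta|\le Z^{q-1}|D|$, which implies the
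first two bounds. It also gives $|\E_{b,t}\Delta|\le2z^2Z^{q-1}/B$. Finally,
$Z^{q-1}\le R_{t-1}^{q-1}\le R_{t-1}^{-1/2}$ and
\[
\frac{z^2}{\sqrt{R_{t-1}}}=\frac{R_{t-1}-R_t}{\sqrt{R_{t-1}}}
\le2\big(\sqrt{R_{t-1}}-\sqrt{R_t}\big).\qedhere
\]
\end{proof}

We will apply Lemma~\ref{lem:mart} to
\[
\xi_{b,t}=\frac{\Delta_{b,t}-\E_{b,t}\Delta_{b,t}}s,\qquad
\beta_{b,t}=\frac{4|z_t|Z_{b,t-1}^{q-1/2}}s,\qquad
v_{b,t}=\frac{4z_t^2Z_{b,t-1}^{2q-1}}{s^2B}.
\]
The last bound of Claim~\ref{cl:step} telescopes, so
\begin{equation}\label{eq:drift}
\Big|\Phi_t-1-\sum_{t'\le t}\sum_b\xi_{b,t'}\Big|\le\frac4B\le\frac{4\eps}{c_0}.
\end{equation}
Put $\theta_\tau=\frac s4\tau^{1-q}g(\tau)$, which is non-decreasing in $\tau$.
We now show that the variance term of Lemma~\ref{lem:mart} is small for as long
as $\Phi$ stays bounded.

\begin{claim}\label{cl:var}
If $1\le\tau\le\min\{t,k\}$ and $\Phi_{t-1}\le2$, then
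$\theta_\tau\sum_be^{\theta_\tau\beta_{b,t}}v_{b,t}\le9\eps z_t^2/c_0$.
\end{claim}

\begin{proof}
Fix $b$, and write $Z=Z_{b,t-1}$ and $\bar Z=\max\{Z,1\}$. We claim that
\[
\theta_\tau\beta_{b,t}\le g(t)(Z/t)^{q-1/2}\le1+(1-q)\ln\bar Z.
\]
The first inequality follows from $\theta_\tau\le\theta_t$ and~\eqref{eq:det}.
The second holds for $Z\le1$, because $g(t)\le t^\kappa\le t^{q-1/2}$. It holds
for $Z=t$, because $\kappa\le1-q$. For $1\le Z\le t$, its left side is convex in
$\ln Z$ and its right side is affine in $\ln Z$, so it holds there too.
By~\eqref{eq:det}, this covers all possible values of $Z$.

It follows that $e^{\theta_\tau\beta_{b,t}}Z^{2q-1}\le e\bar Z^q\le e(1+Z^q)$.
Summing over $b$ gives
\[
\theta_\tau\sum_be^{\theta_\tau\beta_{b,t}}v_{b,t}
\le\theta_k\cdot\frac{4ez_t^2(1+\Phi_{t-1})}{sB}
\le\frac{3e\,k^{1-q}g(k)}B\,z_t^2\le\frac{9\eps}{c_0}z_t^2.\qedhere
\]
\end{proof}

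\begin{proof}[Proof of Claim~\ref{cl:grid}]
Let $\tau^*$ be the largest power of two not exceeding $k$. We group the steps
into epochs indexed by $\tau=1,2,4,\dots,\tau^*$. For $\tau<\tau^*$, epoch $\tau$
consists of the steps with $\tau\le t<2\tau$. The last epoch consists of all
steps with $t\ge\tau^*$.

For $\tau<\tau^*$, the random variables $\xi,\beta,v$ of epoch $\tau$ depend on
$x$ only through $x_{head(2\tau)}\in G$. By Observation~\ref{obs:elem}(ii), there
are at most $e^{3H(2\tau)}\le e^{6H(\tau)}$ such heads. In the last epoch there
are at most $|V'|\le e^{2H(k)}\le e^{4H(\tau^*)}$ vectors to consider. Apply
Lemma~\ref{lem:mart} to each of these sequences, with $\theta=\theta_\tau$ and
$\lambda=8H(\tau)$. There are at most $d$ epochs and $e^{H(\tau)}\ge10d$. So the
total failure probability is at most $\sum_\tau2e^{-2H(\tau)}\le1/d$. Assume from
now on that no failure occurs.

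We first add up the terms $\lambda/\theta$. With $u=k/\tau\ge1$, we have
$H(\tau)\le H(k)(1+\ln u)/u$ and $g(k)\le g(\tau)(1+\ln u)$. Thus
\[
\sum_\tau\frac{8H(\tau)}{\theta_\tau}
=\frac{32}s\sum_\tau\frac{\tau^{q-1}H(\tau)}{g(\tau)}
\le\frac{32\,k^{q-1}H(k)}{s\,g(k)}\sum_\tau\frac{(1+\ln u)^2}{u^q}
=O(\eps/c_0).
\]
The last sum is bounded by an absolute constant, since $q\ge1/2$ and the values
of $u$ form a geometric progression with ratio $2$.

Fix $x\in V'$. We show by induction on $t$ that $|\Phi_t-1|\le\eps$. This is true
for $t=0$. If it holds at all times before $t$, then Claim~\ref{cl:var} applies
at all times up to and including $t$. Since $\sum_{t'}z_{t'}^2\le1$, the variance
terms of all epochs up to time $t$ add up to at most $9\eps/c_0$. Together
with~\eqref{eq:drift}, this gives $|\Phi_t-1|=O(\eps/c_0)$, which is at most
$\eps$ for a large enough absolute constant $c_0$. At the final time we obtain
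$\Psi(x)^p\in1\pm\eps$, and hence $\Psi(x)\in1\pm\eps$.
\end{proof}

\section{Sparsity Lower Bound}
We prove Theorem~\ref{thm:lower} first. Set
\[
k=\left\lfloor\frac{\lg n}{4\lg d}\right\rfloor,\qquad
r=\left\lfloor\frac{\lg d}{7\lg m}\right\rfloor,\qquad\eta=m^{-2}.
\]
The assumptions give $k,r\ge1$, $kr\le\lg n\le\eps^2m$ and $m\ge16$. Let $X$ be
the set of vectors in $\{0,1\}^d$ with at most $2k$ ones, a variant of the
instance in~\cite{HKL24}. It has at most $(d+1)^{2k}\le d^{4k}\le n$ points. We
must show that $s=\Omega(rk^{p/2})$ in case (a), and that
$s=\Omega(\eps^{-1}rk^{p/2})$ in case (b).

Let $A=(a_{ij})$ be an $s$-sparse $\eps$-embedding of $X$ into $N$, with columns
$a_j$. We may assume $s\le m$. By rescaling the rows of $A$ and the coordinates
of $N$, we may also assume that $N(e_i)=1$ for all $i$. Then
$\|y\|_\infty\le N(y)\le\|y\|_1$, and in case (b) we have
$N(y)^p=\sum_b\|y_b\|^p$. Every column satisfies $3/4\le N(a_j)\le5/4$. For a set
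$T$ of rows, $y^T$ denotes $y$ with the entries outside $T$ set to zero.

\begin{claim}\label{cl:sig}
Assign to each column $j$ a set $T_j$ of at most $r$ rows, and a label
$c_{ij}\in[0,2]$ for each $i\in T_j$. Then there is a set $J$ of $m$ columns with
a common set $T_j=T$, such that $|a_{ij}-a_{ij'}|\le\eta$ and
$|c_{ij}-c_{ij'}|\le\eta$ for all $j,j'\in J$ and $i\in T$.
\end{claim}

\begin{proof}
For column $j$, record the triples
$(i,\lfloor a_{ij}/\eta\rfloor,\lfloor c_{ij}/\eta\rfloor)$ with $i\in T_j$. The
number of possible records is at most $(1+m(4m^2+1)(2m^2+1))^r\le m^{6r}$. Since
$d\ge m^{7r}$, some record occurs at least $m$ times.
\end{proof}

The labels are needed only for part (b), and elsewhere we set them to zero. Note
first that $s>r$. Otherwise we could let $T_j$ be the support of $a_j$, and find
two columns with $N(a_j-a_{j'})\le r\eta<(1-\eps)\sqrt2$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
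For each $j$, fix $s$ rows containing the support of $a_j$, and let $T$ be a
uniformly random $r$-subset of them. Entry by entry, the expectation of
$|a_j^T|^p$ is $(r/s)|a_j|^p$. By $p$-convexity and Jensen's inequality,
$\E N(a_j^T)^p\ge(r/s)N(a_j)^p$. So we can choose $T_j$ with
$N(a_j^{T_j})\ge\frac34(r/s)^{1/p}$.

Take $J$ and $T$ from Claim~\ref{cl:sig}, and let $u$ be the sum of $k$ columns
from $J$. For $j\in J$ we have $N(u^T-ka_j^T)\le kr\eta$. Also
$r\eta\le r/(16s)\le(r/s)^{1/p}/16$. Therefore
\[
\tfrac54\sqrt k\ge N(u)\ge N(u^T)\ge\tfrac k2(r/s)^{1/p},
\]
which gives $s\ge rk^{p/2}/7$.
\end{proof}

For part (b) we need a substitute for the inner product. Let
$K(u,v)=N(u+v)^p-N(u-v)^p$. The following fact is known; see Buja, Logan, Reeds
and Shepp~\cite{BLRS94}.

\begin{lemma}\label{lem:psd}
If $N(y)^p=\sum_b\|y_b\|^p$, then $\sum_{l,l'}K(v_l,v_{l'})\ge0$ for all
$v_1,\dots,v_h\in\R^m$.
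\end{lemma}

\begin{proof}
Schoenberg~\cite{Sch38} proved that
$\sum_{i,i'}\gamma_i\gamma_{i'}\|w_i-w_{i'}\|^p\le0$ whenever $0<p\le2$, the $w_i$
are points in Euclidean space, and the real weights $\gamma_i$ sum to zero. In
each block, apply this to the points $v_l$ with weight $1$ and $-v_l$ with weight
$-1$. Then sum over the blocks.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let the label $c_{ij}$ be the Euclidean length of $a_j$ on the block containing
row $i$. Give each non-zero entry the weight $w_{ij}=a_{ij}^2c_{ij}^{p-2}$. Then
$w_{ij}\le|a_{ij}|^p$ and $\sum_iw_{ij}=N(a_j)^p\ge1/2$. The entries of $a_j$ of
magnitude below $1/(4m)$ have total weight at most $1/4$. Among the remaining
entries, let $T_j$ index the $r$ heaviest, or all of them if there are fewer than
$r$. Since $s>r$,
\[
\sum_{i\in T_j}w_{ij}\ge\frac r{4s},\qquad\text{and}\qquad
c_{ij}\ge|a_{ij}|\ge4\eta\quad\text{for }i\in T_j.
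\]

Take $J$ and $T$ from Claim~\ref{cl:sig}, and fix one $j\in J$. Put
$h=\lceil1/\eps\rceil+1$. As $hk\le m$, the set $J$ contains $h$ disjoint groups
of $k$ columns. Let $u_1,\dots,u_h$ be their sums. For any vector $y$, write
$\hat y=y-y^T$.

Fix $l\ne l'$ and let $y=u_l+u_{l'}$. If $i\in T$ lies in block $b$, then
\[
|y_i|\ge2k(|a_{ij}|-\eta)\ge k|a_{ij}|,\qquad
\|y_b\|\le2k(c_{ij}+\eta)\le4kc_{ij}.
\]
By concavity of $z\mapsto z^{p/2}$, each block $b$ that meets $T$ satisfies
\[
\|y_b\|^p-\|\hat y_b\|^p\ge\frac p2\|y_b\|^{p-2}\sum_{i\in T\cap b}y_i^2
\ge\frac{k^p}8\sum_{i\in T\cap b}w_{ij}.
\]
The vector $y$ is the image of a point of $X$ with $2k$ ones. Summing over the
blocks thus gives
\[
N(\hat u_l+\hat u_{l'})^p\le(1+\eps)^p(2k)^{p/2}-\frac{k^pr}{32s}.
\]
In the difference $u_l-u_{l'}$, the entries in $T$ nearly cancel. Hence
\[
N(\hat u_l-\hat u_{l'})\ge N(u_l-u_{l'})-kr\eta\ge(1-2\eps)\sqrt{2k}.
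\]
Since $(1+\eps)^p-(1-2\eps)^p\le6\eps$, we conclude that
\[
K(\hat u_l,\hat u_{l'})\le k^{p/2}\Big(12\eps-\frac{rk^{p/2}}{32s}\Big).
\]
On the diagonal, $K(\hat u_l,\hat u_l)\le(2N(u_l))^p\le7k^{p/2}$.
Lemma~\ref{lem:psd} now yields
\[
\frac{rk^{p/2}}{32s}\le12\eps+\frac7{h-1}\le19\eps.\qedhere
\]
\end{proof}

We end the section with the bound for small $d$. Like Chandar's bound for
restricted isometries~\cite{Cha10}, it limits the mass of the largest entries in
each row. Here we must treat all rows that meet a column at once.

\begin{proof}[Proof of Theorem~\ref{thm:smalld}]
By ignoring coordinates, assume $d=100m$. Let $k$ be the largest integer in
$[0,d]$ with $(10ed/k)^k\le n$, where the left side is $1$ for $k=0$. Then
$k\le\lg n<d$. By maximality, $u=\lg n/(k+1)$ satisfies
$u<\lg(1000em/\lg n)+\lg u$, so $u=O(\lg(2m/\lg n))$. It therefore suffices to
prove $100s^2\ge k+1$. If $k=0$, the set $X=\{0,e_1\}$ does this.

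Otherwise, let $X$ contain $0,e_1,\dots,e_d$ and, for each set of $k$
coordinates, a $1/2$-net of size at most $5^k$ of the unit sphere on those
coordinates. Then $|X|\le2(5ed/k)^k\le n$. Let $A$ be an $s$-sparse
$\frac12$-embedding of $X$ into an unconditional norm $N$. The maximum $L$ of
$N(Ax)$ over $k$-sparse unit vectors satisfies $L\le3/2+L/2$. Thus
$N(Ax)\le3\|x\|$ for every $k$-sparse $x$.

Suppose that $100s^2\le k$. Let $\alpha_i\in\R^d$ be row $i$ of $A$ with all but
its $100s$ largest entries in magnitude set to zero, and put
$\rho_i=\|\alpha_i\|$. Fix a column $a_j$ with support $S$. By duality there is a
vector $\phi$ with $\langle\phi,a_j\rangle=N(a_j)\ge1/2$ and
$\langle\phi,y\rangle\le N(y)$ for all $y$. For independent uniform signs
$\sigma_i$, put
\[
x=\sum_{i\in S}\sigma_i\phi_i\alpha_i,\qquad Q=\sum_{i\in S}\phi_i^2\rho_i^2.
\]
The vector $x$ is $k$-sparse and $\E\|x\|^2=Q$. Changing signs and deleting
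coordinates cannot increase $N$, so
\[
Q=\E\sum_{i\in S}\sigma_i\phi_i(Ax)_i\le\E N(Ax)\le3\sqrt Q.
\]
Hence $Q\le9$. By Cauchy-Schwarz,
$1/4\le\langle\phi,a_j\rangle^2\le9\sum_{i\in S}a_{ij}^2/\rho_i^2$.

Now sum over all columns. In each non-zero row, the entries kept in $\alpha_i$
contribute exactly $1$ to $\sum_ja_{ij}^2/\rho_i^2$. Every other non-zero entry
contributes at most $1/(100s)$, and $A$ has at most $ds$ non-zero entries. We
obtain $d/36\le m+d/100=d/50$, a contradiction.
\end{proof}

\section{Embeddings into $\ell_p$}\label{sec:lp}
We now prove Theorem~\ref{thm:lp}. Constants in this section may depend on $p$.
We prove the guarantee with error $O(\eps)$. Running the same argument with
$\eps$ divided by a constant gives the theorem.

Choose $k$, $s$ and $B$ as in the proof of Theorem~\ref{thm:upper}. Let
$Q_1,\dots,Q_s$ be independent uniformly random orthogonal $B\times B$ matrices.
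Let $\mu=\E\|\omega\|_p^p$, where $\omega$ is a uniform unit vector in $\R^B$.
Define
\[
Fx=(s\mu)^{-1/p}(Q_1C_1x,\dots,Q_sC_sx).
\]
Computing $Fx$ takes $O(s\|x\|_0+mB)$ operations. Since $g(k)\le k^{q-1/2}$, we
have $B=O(\sqrt k/\eps)=O(\sqrt m)$, which gives the stated time.

For each pair of points in $X$, take their normalized difference $x$, and put
both $x$ and $x/\sqrt2$ in $V$. Then $|V|\le n^2$. With probability at least
$1-1/d$, the conclusion of Lemma~\ref{lem:main} holds for $V$. Fix such matrices
$C_b$, fix one normalized difference $x$, and write $Y_b=\|C_bx\|$.

\begin{claim}\label{cl:long}
$\frac1s\sum_{b:\,Y_b\ge2}Y_b^p=O(\eps)$.
\end{claim}

\begin{proof}
Let $f(Y)=((1+Y^2)/2)^q-(1+Y^p)/2$. Since $q<1$, strict concavity gives $f(Y)>0$
for all $Y\ge0$ other than $Y=1$, where $f$ vanishes. Also $f(Y)=Y^pf(1/Y)$. So
for $Y\ge2$ we have $f(Y)\ge c_pY^p$, where $c_p=\min_{[0,1/2]}f>0$. The claim
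follows from
\[
\frac1s\sum_bf(Y_b)=\Psi(x/\sqrt2)^p-\frac{1+\Psi(x)^p}2=O(\eps).\qedhere
\]
\end{proof}

Over the choice of the $Q_b$, the quantity $\|Fx\|_p^p$ is distributed as
$\frac1s\sum_bY_b^pU_b$, where $U_b=\|\omega_b\|_p^p/\mu$ for independent uniform
unit vectors $\omega_b$. Each $U_b$ has mean $1$, and
$\frac1s\sum_bY_b^p=1\pm O(\eps)$. It remains to bound
$\frac1s\sum_bY_b^p(U_b-1)$.

A standard Gaussian vector in $\R^B$ has expected length at most $\sqrt B$, so
each coordinate of $\omega$ has expected magnitude at least $\sqrt{2/(\pi B)}$.
Thus $\mu\ge(2/\pi)B^{1-q}$. On the other hand, $\|v\|_p^p\le B^{1-q}\|v\|^p$ for
all $v\in\R^B$. It follows that $U_b\le\pi/2$ and that $U_b$ is a $\pi$-Lipschitz
function of $\omega_b$.

By Claim~\ref{cl:long}, the blocks with $Y_b\ge2$ always contribute $O(\eps)$.
For the other blocks we use concentration on the
sphere~\cite[Theorem~5.1.4]{Ver18}: a centered $O(1)$-Lipschitz function of
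$\omega$ is subgaussian with variance proxy $O(1/B)$. The contribution of these
blocks is therefore subgaussian with variance proxy $O(1/(sB))=O(1/m)$. With
probability at least $1-n^{-3}$, its magnitude is $O(\sqrt{\lg n/m})=O(\eps)$. A
union bound over the pairs shows that all of them satisfy
$\|Fx\|_p=1\pm O(\eps)$, with overall failure probability at most
$1/d+1/n\le2/d$. This proves Theorem~\ref{thm:lp}.

\appendix
\section{Proofs of Observation~\ref{obs:elem} and Lemma~\ref{lem:mart}}

\begin{proof}[Proof of Observation~\ref{obs:elem}]
(i) The number $(1+u)^q$ lies between $1$ and $1+u$, which gives the first bound.
Concavity gives $(1+u)^q\le1+qu$. For $u>-1$, convexity gives
$(1+u)^{q-1}\ge1-(1-q)u$. Multiplying by $1+u$ yields
$(1+u)^q\ge1+qu-(1-q)u^2$, and $1-q\le1/2$. The case $u=-1$ follows by
continuity.

(ii) There are at most $(ed/t)^t$ ways to choose $t$ coordinates containing the
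support. The vector has $\ell_1$ norm at most $\sqrt t$. Measured in grid units,
the magnitudes of its entries are therefore $t$ non-negative integers with sum at
most $M=\lfloor\sqrt{td}/\eps^2\rfloor\ge t$. Including signs, there are at most
$2^t\binom{M+t}t\le(4e\sqrt{d/t}/\eps^2)^t$ choices. Since $\eps\le1/4$, the
product of the two counts is at most $(ed/(\eps t))^{3t}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mart}]
For every real $u$ we have $e^u\le1+u+u^2e^{|u|}$. So the conditional expectation
of $e^{\pm\theta\xi_i}$ is at most $\exp(\theta^2e^{\theta\beta_i}v_i)$. For each
choice of sign, the process
\[
\exp\Big(\pm\theta\sum_{l\le i}\xi_l-\theta^2\sum_{l\le i}e^{\theta\beta_l}v_l\Big)
\]
is thus a non-negative supermartingale starting at $1$. By the maximal inequality
for such processes, the probability that it ever exceeds $e^\lambda$ is at most
$e^{-\lambda}$. A union bound over the two signs completes the proof.
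\end{proof}

\end{document}
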